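# A Short Proof of Global Convergence for the Modified LS Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Zheng proved that the VLS conjugate gradient method with the Grippo-Lucidi line search satisfies $\liminf_{k\to\infty}\|g_k\|=0$ when the level set is bounded and the gradient is Lipschitz continuous near it. We give a short compactness proof of this theorem. It uses no Zoutendijk condition, no steplength estimate and no angle estimate. It needs only a bounded level set and a gradient that is continuous near that set, so the Lipschitz condition can be dropped.

**Keywords:** Unconstrained Optimization, Liu-Storey Method, Grippo-Lucidi Line Search, Global Convergence, Compactness

## 1. Introduction

The aim of this note is to derive the convergence theorem of Liu and Zheng [1] from one observation: as the steplength tends to zero, both tests of their line search become strict inequalities.

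We study the problem

$$\min_{x\in R^n} f(x),$$

where $f:R^n\to R$ is continuous and has a gradient $g$ on the region specified in Section 2. Write $g_k=g(x_k)$, and let $\|\cdot\|$ be the Euclidean norm. A conjugate gradient method starts from a point $x_1$ and sets

$$x_{k+1}=x_k+\alpha_k d_k, \tag{1.1}$$

$$d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{1.2}$$

It stops if $g_k=0$. For the line search of Grippo and Lucidi [2], in the form used in [1], fix $\delta>0$, $\tau>0$, $\rho\in(0,1)$ and $0<c_1<1<c_2$. The steplength $\alpha_k$ is the first of the trial values

$$\rho^j\,\frac{\tau|g_k^{\mathrm T}d_k|}{\|d_k\|^2},\qquad j=0,1,2,\ldots, \tag{1.3}$$

that passes the two tests

$$f(x_k+\alpha_kd_k)-f(x_k)\le-\delta\alpha_k^2\|d_k\|^2, \tag{1.4}$$

$$-c_2\|g_{k+1}\|^2\le g_{k+1}^{\mathrm T}d_{k+1}\le-c_1\|g_{k+1}\|^2. \tag{1.5}$$

Here $g_{k+1}$ and $d_{k+1}$ are computed from the value being tried. The VLS method of [1] takes

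$$\beta_{k+1}=-\frac{g_{k+1}^{\mathrm T}(g_{k+1}-t_{k+1}g_k)}{g_k^{\mathrm T}d_k},\qquad t_{k+1}=\frac{\|g_{k+1}\|}{\|g_k\|}. \tag{1.6}$$

Replacing $t_{k+1}$ by $1$ gives the LS formula of Liu and Storey [3]. The numerator in (1.6) is that of Wei, Yao and Liu [4].

Grippo and Lucidi [2] proved convergence of the Polak-Ribière method with their line search, and Liu and Zheng [1, Theorem 2.1] did so for (1.6). Both analyses rest on a Lipschitz constant $L$ for $g$. The proof in [1] has four parts:

1. an estimate of the steps that pass (1.5);
2. an estimate of the steps that pass (1.4);
3. a Zoutendijk condition, quoted from [5];
4. the bound $\|d_k\|\le(1+2L\tau)\|g_k\|$, which controls the angle between $d_k$ and $-g_k$.

The proof below uses none of them. It combines two classical ideas. The first is Powell's observation [6] that, for the Polak-Ribière formula, vanishing steps make $\beta_k$ small and keep the directions bounded. This idea also underlies Property (*) of Gilbert and Nocedal [7] and the analysis in [2]. The second is the passage to the limit in the last rejected trial step, familiar from the Armijo rule [8, Section 1.2]. What we add is that this one limit also settles the test (1.5), after which no Lipschitz estimate is needed. For convergence without a Lipschitz gradient of a different conjugate gradient method, with a Wolfe line search, see Li, Ni and Zhang [9].

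Section 2 contains the whole proof. Section 3 gives a supplement on which the proof does not depend.

## 2. Global Convergence of the VLS Method

We work under the following hypothesis. It is Assumption (H) of [1] with the Lipschitz condition deleted.

**Assumption (A):**

1) The set $N=\{x \mid f(x)\le f(x_1)\}$ is bounded, and hence compact.

2) The function $f$ is continuously differentiable on an open set $W\supset N$.

Let $x\in N$ and $g(x)^{\mathrm T}d<0$. Call $\alpha>0$ *acceptable at* $(x,d)$ if (1.4) and (1.5) hold when $(x_k,d_k,\alpha_k)=(x,d,\alpha)$, with the next direction given by (1.2) and (1.6). The lemma says that short steps are acceptable near any such pair.

**Lemma 2.1.** Let Assumption (A) hold, and let $x\in N$ and $g(x)^{\mathrm T}d<0$. If $y_i\in N$, $a_i>0$ and $(y_i,p_i,a_i)\to(x,d,0)$, then $a_i$ is acceptable at $(y_i,p_i)$ for all large $i$.

**Proof.** Put $z_i=y_i+a_ip_i$. For large $i$ the segment $[y_i,z_i]$ lies in $W$, and the mean value theorem gives a point $\xi_i$ on it with

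$$\frac{f(z_i)-f(y_i)+\delta a_i^2\|p_i\|^2}{a_i}=g(\xi_i)^{\mathrm T}p_i+\delta a_i\|p_i\|^2\longrightarrow g(x)^{\mathrm T}d<0.$$

So (1.4) holds for large $i$.

Both $g(y_i)$ and $g(z_i)$ tend to $g(x)\ne0$. Hence the numerator in (1.6) tends to $0$, while the denominator tends to $g(x)^{\mathrm T}d\neq0$. The next direction $q_i$ therefore tends to $-g(x)$, and

$$\frac{g(z_i)^{\mathrm T}q_i}{\|g(z_i)\|^2}\longrightarrow-1\in(-c_2,-c_1).$$

So (1.5) holds for large $i$. ∎

**Theorem 2.1.** Let Assumption (A) hold. Then the method (1.1)–(1.6) is well defined, and either it stops at a stationary point or

$$\liminf_{k\to\infty}\|g_k\|=0.$$

**Proof.** The properties

$$x_k\in N,\qquad g_k^{\mathrm T}d_k\le-c_1\|g_k\|^2 \tag{2.1}$$

hold for $k=1$. If they hold for $k$ and $g_k\ne0$, then Lemma 2.1 with $(y_i,p_i)\equiv(x_k,d_k)$ shows that $\alpha_k$ exists, and (1.4) and (1.5) give (2.1) for $k+1$. Thus the method is well defined. Assume that it never stops. The values $f(x_k)$ decrease and are bounded below, so (1.4) yields $\alpha_kd_k\to0$. On the compact set $N$ the gradient is uniformly continuous, and $\|g\|\le M$ for some $M$. In particular $g_{k+1}-g_k\to0$.

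Suppose that the conclusion fails. Then there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$.

*Step 1: the directions are bounded.* In (1.6) we have $t_{k+1}\to1$, so the numerator tends to $0$. By (2.1), the denominator has absolute value at least $c_1\varepsilon^2$. Hence $\beta_{k+1}\to0$. For large $k$ this gives $\|d_{k+1}\|\le M+\frac12\|d_k\|$, so $\{d_k\}$ is bounded.

*Step 2: a rejected step is acceptable.* Pass to a subsequence on which $(x_k,d_k)\to(x,d)$. By (2.1), $x\in N$ and $g(x)^{\mathrm T}d\le-c_1\varepsilon^2<0$. In particular $d\ne0$, so $\alpha_k\to0$ on the subsequence. The first trial value in (1.3), however, tends to $\tau|g(x)^{\mathrm T}d|/\|d\|^2>0$. Thus, for all large $k$ in the subsequence, the value $\alpha_k/\rho$ was tried and rejected. Since $(x_k,d_k,\alpha_k/\rho)\to(x,d,0)$, this contradicts Lemma 2.1. ∎

Assumption (H) of [1] implies Assumption (A), so Theorem 2.1 contains the theorem of Liu and Zheng for every admissible choice of the parameters.

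## 3. Further Results

The theorem in [1] is stated with a lower limit, but its proof gives $\sum_k\|g_k\|^2<\infty$, and hence $g_k\to0$, when $g$ is Lipschitz continuous. Our argument is qualitative and does not give this summability. It does give the full limit, again without the Lipschitz condition.

**Corollary 3.1.** Let Assumption (A) hold. If the method (1.1)–(1.6) does not stop, then $\lim_{k\to\infty}\|g_k\|=0$.

**Proof.** Fix $\varepsilon>0$ and put $K=\{k \mid \|g_k\|\ge\varepsilon\}$. It suffices to show that $\limsup_k\|g_k\|\le\varepsilon$, and we may assume that $K$ is infinite.

Step 2 above applies to any infinite subset of $K$ on which $d_k$ is bounded, so $\|d_k\|\to\infty$ along $K$. As in Step 1, $\beta_{k+1}\to0$ along $K$. Therefore

$$\|d_{k+1}\|\le M+|\beta_{k+1}|\,\|d_k\|\le\tfrac12\|d_k\|\qquad\text{for all large }k\in K.$$

For such $k$, let $m\ge k$ be the first index with $m+1\notin K$. It exists by Theorem 2.1. Then $k,\ldots,m\in K$, so $\|d_i\|\ge2^{m-i}\|d_m\|$ for $k\le i\le m$. By (1.3) and (1.5), $\alpha_i\|d_i\|\le\tau c_2M^2/\|d_i\|$. Summing the geometric series gives

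$$\|x_{m+1}-x_k\|\le\frac{2\tau c_2M^2}{\|d_m\|}\longrightarrow0\qquad(k\to\infty,\ k\in K).$$

Since $\|g_{m+1}\|<\varepsilon$ and $g$ is uniformly continuous on $N$, we get $\limsup_k\|g_k\|\le\varepsilon$. ∎

**Remark 3.1.** The proofs use only one property of (1.6). The parameter $\beta_{k+1}$ tends to $0$ whenever $g_{k+1}-g_k\to0$, the gradients stay bounded, and $\|g_k\|$ and $|g_k^{\mathrm T}d_k|$ stay away from $0$. The LS formula and the Polak-Ribière formula $\beta_{k+1}=g_{k+1}^{\mathrm T}(g_{k+1}-g_k)/\|g_k\|^2$ share this property. Hence, under Assumption (A) and with the line search (1.3)–(1.5), Theorem 2.1 and Corollary 3.1 hold for them with the same proofs.
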